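# The Computational Price of Non-Negativity in Online and Batch Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization (NMF) is widely used to complete partially observed matrices. However, the regret guarantee of non-negative passive-aggressive learning holds only while one factor is frozen. In this paper, we determine how many non-negative components an efficient algorithm needs in order to compete with both factors. We consider ratings in $[0,1]$, arbitrary observation patterns and the mean absolute error. Fix $m\ge1$ and a sufficiently small $\epsilon>0$, and assume $\mathrm{NP}\neq\mathrm{RP}$. We prove that the smallest inner dimension with which a polynomial-time NMF algorithm can come within $\epsilon$ of the best NMF of inner dimension $m$ is $2^{\Theta(m^2/\epsilon^2)}$, both online and in batch. It is $2^{\Theta(m/\epsilon^2)}$ if the competing matrix has entries at most one. For large $m$, inner dimension $2^{\Omega(m^2)}$ is needed to reach error $1/20$ even when an exact factorization exists. In contrast, inner dimension $O(m^2/\epsilon^2)$ suffices as soon as one scalar may be subtracted from the product of the factors.

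## 1 Introduction

In matrix completion, a few entries of a matrix are revealed and the others must be predicted. When the entries are ratings or counts, it is common to predict with a product of two non-negative matrices, since each prediction is then a sum of interpretable parts [Lee and Seung, 1999]. Blondel et al. [2014] proposed NN-PA, a family of online algorithms which maintain such a product under the absolute loss. They proved a regret bound for each factor when the other is held fixed, and observed that well-tuned signed and non-negative updates perform comparably. This leaves two questions. Can an efficient learner that keeps its factors non-negative compete with the best *pair* of factors? If it needs extra components to do so, how many, and would signed factors need as many?

In this paper, we answer both questions for worst-case data. An efficient non-negative learner exists, but it needs exponentially many components, whereas a signed learner needs polynomially many. We identify the exponent up to an absolute constant.

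Let $R$ be an $n\times d$ matrix whose entries $r_{u,i}\in[0,1]$ are observed on a set $\Omega$. The error of a matrix $X$ is

$$\operatorname{err}(X)=\frac1{|\Omega|}\sum_{(u,i)\in\Omega}|X_{u,i}-r_{u,i}|.$$

We denote by $\mathcal N_m$ the set of products $PQ$ with $P\in\mathbf R_+^{n\times m}$ and $Q\in\mathbf R_+^{m\times d}$. For $B\in[1,\infty]$, we denote by $\mathcal N_m(B)$ those products whose entries, observed or not, are at most $B$. Our bounds are expressed in terms of

$$\gamma^2=m\cdot\min(B,m).$$

Thus $\gamma^2=m^2$ for unrestricted competitors and $\gamma^2=m$ for competitors with entries in $[0,1]$.

In the batch setting, the goal is to output factors whose error is within $\epsilon$ of that of every $X\in\mathcal N_m(B)$. In the online setting, the learner chooses $P_t$ and $Q_t$ on round $t$. An entry $r_t=r_{u_t,i_t}$ is then revealed, and the learner suffers $|(P_tQ_t)_{u_t,i_t}-r_t|$. Its regret after $T$ rounds is its cumulative loss minus that of the best $X\in\mathcal N_m(B)$. The goal is expected regret at most $\epsilon T$ for some $T$ polynomial in $n+d$. As in NN-PA, predictions are entries of the product, with no post-processing.

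Table 1 summarizes our results. The parameters $m$, $B$ and $\epsilon$ are fixed, and the input size grows.

**Table 1: Inner dimension with which excess error $\epsilon$ is attainable in polynomial time.** The lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$.

| Form of the prediction | Condition | Inner dimension |
|---|---|---|
| Signed factors, or one non-negative factor | $\epsilon\le1$ | $O(\gamma^2/\epsilon^2)$ |
| Non-negative factors, minus one scalar | $\epsilon\le1$ | $O(\gamma^2/\epsilon^2)$ |
| Non-negative factors | $\epsilon$ below an absolute constant | $2^{\Theta(\gamma^2/\epsilon^2)}$ |
| Non-negative factors, exact fit exists | $\epsilon=1/20$, $m$ large | $2^{\Theta(\gamma^2)}$ |

The third line holds for every $m\geq1$, so the exponential cost already appears against a single non-negative component. The last line describes the batch problem.

The lower bounds are the main contribution. We construct three sets of entries on which a hidden factorization has averages proportional to $(0,1,2)$. Any small non-negative factorization that fails to exploit the hidden solution has averages $(z_0,z_1,z_2)$ with $z_1^2\lesssim z_0z_2$. This near log-convexity is preserved by sums and destroyed by subtraction, which explains the gap in Table 1. It comes from a dimension-free Gaussian inequality, which we prove by optimal transport.

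## 2 Competing with the best factorization

In this section, we prove the upper bounds. The max norm $\|Y\|_{\max}$ is the smallest $\beta$ such that $Y_{u,i}=\beta\,\boldsymbol a_u\cdot\boldsymbol b_i$ for some vectors of length at most one. By adding orthogonal coordinates, these can be taken to be unit vectors. We use the dual formula [Lee et al., 2008]

$$\|Y\|_{\max}=\max_{\|\boldsymbol v\|=\|\boldsymbol w\|=1}\|\operatorname{diag}(\boldsymbol v)\,Y\operatorname{diag}(\boldsymbol w)\|_{\rm tr}.\tag{1}$$

Matrices in $\mathcal N_m(B)$ can have max norm much larger than $\gamma$. The following lemma shows that this is of no use for prediction.

**Lemma 1** *For every $X\in\mathcal N_m(B)$ there is a matrix $Y$ with $\|Y\|_{\max}\le\gamma$ such that $|Y_{u,i}-r|\le|X_{u,i}-r|$ for all $u,i$ and all $r\in[0,1]$.*

*Proof.* Write $X_{u,i}=\sum_{j=1}^m p_{u,j}q_{j,i}$. For $\lambda>0$, let $E^{j,\lambda}$ have entries $\exp(-\lambda|\log p_{u,j}+\log q_{j,i}|)$, with the value zero when $p_{u,j}q_{j,i}=0$. The kernel $e^{-\lambda|a-b|}$ is positive definite with unit diagonal, so $\|E^{j,\lambda}\|_{\max}\le1$.

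If $B\ge m$, let $Y=\sum_jE^{j,1}$, whose max norm is at most $m=\gamma$. This replaces each term $z$ of $X_{u,i}$ by $\min(z,1/z)$, so $Y_{u,i}\le X_{u,i}$. Equality holds unless some term $z$ exceeds one. In that case, $r-Y_{u,i}\le1-1/z\le z-1\le X_{u,i}-r$.

If $B<m$, let

$$Y_{u,i}=\sum_j\min(p_{u,j}q_{j,i},1)=\sum_j\sqrt{p_{u,j}}\,E^{j,1/2}_{u,i}\sqrt{q_{j,i}}.$$

Either $Y_{u,i}=X_{u,i}$ or $1\le Y_{u,i}\le X_{u,i}$, which gives the claim on the loss. For unit vectors $\boldsymbol v,\boldsymbol w$, apply Eq. (1) to each $E^{j,1/2}$ and then the Cauchy-Schwarz inequality:

$$\|\operatorname{diag}(\boldsymbol v)Y\operatorname{diag}(\boldsymbol w)\|_{\rm tr}\le\sum_j\Big(\sum_{u,i}v_u^2w_i^2p_{u,j}q_{j,i}\Big)^{1/2}\le\Big(m\sum_{u,i}v_u^2w_i^2X_{u,i}\Big)^{1/2}\le\sqrt{mB}.\qquad\square$$

It remains to learn a matrix of small max norm and to round it.

**Theorem 1** *Let $\epsilon\in(0,1]$, $N=n+d$ and $k=\lceil2\gamma^2/\epsilon^2\rceil$. Consider predictions of any one of the following forms:*

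*(a) a product of non-negative factors of inner dimension at most $2^{4\gamma^2/\epsilon^2}$;*

*(b) a product of signed factors of inner dimension $k$;*

*(c) a product of non-negative factors of inner dimension $2k$, minus one scalar.*

*There is a randomized online algorithm, given $m,B,\epsilon,T$, whose expected regret against $\mathcal N_m(B)$ on every fixed sequence of $T$ entries is at most*

$$\epsilon T+2\gamma\sqrt{NT\log N}.$$

*There is also a randomized batch algorithm whose expected error is at most $\inf_{X\in\mathcal N_m(B)}\operatorname{err}(X)+\epsilon$. Both run in time polynomial in the input size and the inner dimension.*

*Proof.* Let $\mathcal E$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. We use the following case of the matrix multiplicative weights bound of Hazan et al. [2012]. For linear losses $M\mapsto g_tM_{u_t,n+i_t}$ with $|g_t|\le1$, a deterministic polynomial-time algorithm chooses $M_t\in\mathcal E$ with regret at most $2\sqrt{NT\log N}$. (They assume $T\ge N\log N$. For smaller $T$, the trivial bound $2T$ suffices.)

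We run this algorithm with $g_t=\operatorname{sign}(\gamma(M_t)_{u_t,n+i_t}-r_t)$. By convexity and Lemma 1, the predictions $\gamma(M_t)_{u_t,n+i_t}$ have regret at most $2\gamma\sqrt{NT\log N}$ against $\mathcal N_m(B)$. In the batch setting, we instead minimize the error of these predictions over $\mathcal E$, which is a semidefinite program.

In both settings we have unit vectors $\boldsymbol a_u,\boldsymbol b_i$. It suffices to round $\gamma\,\boldsymbol a_u\cdot\boldsymbol b_i$ so that the expected loss at each entry grows by at most $\epsilon$. Online, the rounding is redrawn on every round and does not affect $M_t$.

For (a), draw $k'=\lceil(\pi\gamma/2\epsilon)^2\rceil\le4\gamma^2/\epsilon^2$ random hyperplanes. Encode each vector by the $k'$ signs that it takes. Two codes differ in each position independently, with probability equal to the angle between the vectors divided by $\pi$. If $H$ is their Hamming distance, then $\pi H/k'$ estimates the angle with mean absolute error at most $\pi/(2\sqrt{k'})$. Hence $\gamma\cos(\pi H/k')$ estimates $\gamma\,\boldsymbol a_u\cdot\boldsymbol b_i$ with mean absolute error at most $\epsilon$. Clipping the estimate to $[0,1]$ can only reduce the loss. Let row $u$ of $P$ be the indicator of the code of $\boldsymbol a_u$. Let column $i$ of $Q$ list the clipped estimates for all $2^{k'}$ possible row codes. Both factors are non-negative.

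For (b), multiply all vectors by $\sqrt{\gamma/k}\,G$, where $G$ is a standard Gaussian matrix with $k$ rows. The resulting inner products are unbiased, with variance at most $2\gamma^2/k\le\epsilon^2$.

For (c), let $a$ bound the absolute values of all coefficients obtained in (b). Then

$$\boldsymbol p\cdot\boldsymbol q=\frac12\sum_{j=1}^k\big[(a+p_j)(a+q_j)+(a-p_j)(a-q_j)\big]-ka^2.\qquad\square$$

Absorbing the scalar in (c) into $P$ gives a factorization of inner dimension $2k+1$ in which $Q$ is non-negative, that is, a semi-NMF. The rest of the paper shows that the exponent in (a) is optimal.

## 3 An inequality for correlated Gaussians

Let $S$ be a matrix with operator norm $\|S\|\le1$. We call $(Z_1,Z_2)$ *$S$-correlated* if it is jointly Gaussian, both $Z_1$ and $Z_2$ are standard, and $\mathbb E[Z_1Z_2^{\rm T}]=S$. For measurable $F,G$ with values in $[0,1]$, we write $\Gamma_S=\mathbb E[F(Z_1)G(Z_2)]$.

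Let $0<\rho\le1/2$. We call a triple of matrices $(A_0,A_1,A_2)$ *$\rho$-smooth* if

$$\|A_1\|\le\tfrac14,\qquad\|A_0-A_1\|,\ \|A_2-A_1\|\le\tfrac\rho2,\qquad\|A_0-2A_1+A_2\|\le\rho^2.$$

We also define

$$\mathcal C_\rho=\big\{\boldsymbol e\in[0,1]^3:\ e_1^{\,2+8\rho^2}\le e_0e_2\big\}.$$

This set is closed and contains the origin. It is convex, because $(e_0e_2)^{1/(2+8\rho^2)}$ is concave.

**Lemma 2** *If $(A_0,A_1,A_2)$ is $\rho$-smooth, then $(\Gamma_{A_0},\Gamma_{A_1},\Gamma_{A_2})\in\mathcal C_\rho$ for all $F,G$ with values in $[0,1]$, in every dimension.*

*Proof.* We first compare $\Gamma_S$ with the independent case $\Gamma_0=\mathbb EF\cdot\mathbb EG$, assuming $\|S\|\le\rho$ and $\Gamma_0>0$. Let $a_1=-\log\mathbb EF$, $a_2=-\log\mathbb EG$ and $a=a_1+a_2$. Let $\alpha_1,\alpha_2$ be the laws with densities $F/\mathbb EF$ and $G/\mathbb EG$ with respect to the standard Gaussian. Their relative entropies with respect to the standard Gaussian are

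$$D_1=a_1+\mathbb E_{\alpha_1}\log F\le a_1,\qquad D_2=a_2+\mathbb E_{\alpha_2}\log G\le a_2.$$

By the transport inequality of Talagrand [1996], a law with relative entropy $D$ can be coupled with the standard Gaussian at mean squared distance at most $2D$. We can therefore choose displacements $\Delta_j$, for $j=1,2$, such that

$$Y_j=Z_j+\Delta_j\sim\alpha_j,\qquad\mathbb E\|\Delta_j\|^2\le2a_j.$$

Here $\Delta_j$ is a function of $Z_j$ and of its own independent randomness. These functions do not depend on $S$.

Now let $Z=(Z_1,Z_2)$ be $S$-correlated, and write $Y=Z+\Delta$. The covariance of $Z$ is $I+J$, where $J=\left(\begin{smallmatrix}0&S\\S^{\rm T}&0\end{smallmatrix}\right)$. Its log-density with respect to the standard Gaussian is

$$\phi(z)=\text{const}-\tfrac12z^{\rm T}Mz,\qquad M=(I+J)^{-1}-I.$$

The relative entropy of the law of $Y$ with respect to the law of $Z$ equals $\mathrm I(Y_1;Y_2)+D_1+D_2-\mathbb E\phi(Y)$, where $\mathrm I$ denotes mutual information. By data processing, $\mathrm I(Y_1;Y_2)\le\mathrm I(Z_1;Z_2)=\mathbb E\phi(Z)$. The Gibbs variational inequality then gives

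$$\begin{aligned}-\log\Gamma_S&\le\mathbb E\phi(Z)+D_1+D_2-\mathbb E\phi(Y)-\mathbb E\log F(Y_1)-\mathbb E\log G(Y_2)\\&=a+\mathbb E[\Delta^{\rm T}MZ]+\tfrac12\mathbb E[\Delta^{\rm T}M\Delta].\end{aligned}\tag{2}$$

The matrix $\mathbb E[(MZ)Z^{\rm T}]=M(I+J)=-J$ has zero diagonal blocks. Block $j$ of $MZ$ is thus independent of $Z_j$, and hence of $\Delta_j$. It follows that $\mathbb E[\Delta^{\rm T}MZ]=0$. Moreover, $M=-J+J^2(I+J)^{-1}\preceq-J+2\rho^2I$, so

$$\tfrac12\mathbb E[\Delta^{\rm T}M\Delta]\le-\mathbb E[\Delta_1^{\rm T}S\Delta_2]+2\rho^2a.$$

The correlation between a function of $Z_1$ and a function of $Z_2$ is at most $\|S\|$ in absolute value (Gebelein's inequality). Independent extra randomness does not increase it. Let $\bar\Delta_j=\mathbb E\Delta_j$. Applying this bound to each coordinate of $\Delta_1$ and $S\Delta_2$, we obtain

$$\big|\mathbb E[\Delta_1^{\rm T}S\Delta_2]-\bar\Delta_1^{\rm T}S\bar\Delta_2\big|\le\rho\cdot\sqrt{2a_1}\cdot\rho\sqrt{2a_2}\le\rho^2a.$$

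Substituting into Eq. (2) yields

$$-\log\Gamma_S\le(1+3\rho^2)\,a-\bar\Delta_1^{\rm T}S\bar\Delta_2.\tag{3}$$

The last term is linear in $S$, and $\|\bar\Delta_1\|\|\bar\Delta_2\|\le a$.

Set $S_k=2(A_k-A_1)$. Then $S_1=0$, $\|S_k\|\le\rho$ and $\|S_0+S_2\|\le2\rho^2$. Adding Eq. (3) for $S_0$ and $S_2$ gives $-\log(\Gamma_{S_0}\Gamma_{S_2})\le(2+8\rho^2)a$. In other words,

$$(\Gamma_{S_0},\Gamma_{S_1},\Gamma_{S_2})\in\mathcal C_\rho.\tag{4}$$

This also holds trivially when $\Gamma_0=0$.

Finally, an $A_k$-correlated pair can be written as $(Z'+Z'')/\sqrt2$, where $Z'$ is $2A_1$-correlated, $Z''$ is $S_k$-correlated, and the two are independent. We condition on $Z'$, apply Eq. (4) to the translated and rescaled functions, and average using the convexity of $\mathcal C_\rho$. □

The loss in the exponent is of order $\rho^2$, because the first-order terms in Eq. (3) cancel. This cancellation produces the factor $\gamma^2/\epsilon^2$ in our lower bound.

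## 4 Constructing hard instances

### 4.1 Two tests

Let $\mathcal X$ and $\mathcal Y$ be finite sets. A *test* is a triple $(\mu_0,\mu_1,\mu_2)$ of distributions on $\mathcal X^4\times\mathcal Y$ with rational probabilities. Each must have uniform marginals on $\mathcal X^4$ and on $\mathcal Y$, and be invariant under permutations of the four elements of $\mathcal X$.

Conditional expectation under $\mu_k$ maps mean-zero functions on $\mathcal Y$ to mean-zero functions on $\mathcal X^4$. Let $A_k$ be its matrix in fixed orthonormal bases. We call the test $\rho$-smooth if $(A_0,A_1,A_2)$ is $\rho$-smooth.

We will use the orthogonal decomposition $f=\sum_If_I$ of a function on a product of uniform spaces. The component $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them.

Let $s\ge768$ be even and let $h\ge2$. We take $\mathcal X=[s]^h$ and $\mathcal Y=\binom{[s]}{s/2}^h$, and define the score

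$$\chi(x,y)=\frac12\sum_{j=1}^h\mathbf 1[x_j\in y_j]=\sum_{j=1}^h\sum_{b=1}^s\frac{\mathbf 1[x_j=b]}2\cdot\mathbf 1[b\in y_j].\tag{5}$$

This is a sum of $sh$ non-negative rank-one terms, and it never exceeds $h/2$.

To sample one position, draw four independent uniform elements of $[s]$. Then draw a uniform subset of size $s/2$ that contains all of them (a *hit*) or none of them (a *miss*). By symmetry, the subset is uniformly distributed in both cases.

For $k\in\{0,1,2\}$, the distribution $\sigma_k$ chooses $k$ of the $h$ positions uniformly at random. It independently samples a hit at each of these and a miss at each of the others. Under $\sigma_k$, all four elements of $\mathcal X$ have score exactly $k/2$ with $y$.

**Lemma 3** *Let $\rho_0=\sqrt{768/(sh^2)}$. The test $(\sigma_0,\sigma_1,\sigma_2)$ is $\rho_0$-smooth. For rational $\kappa\in(0,1/2]$, the test*

$$\mu_k=(1-k\kappa)\,\sigma_0+k\kappa\,\sigma_1,\qquad k=0,1,2,\tag{6}$$

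*is $\kappa\rho_0$-smooth.*

*Proof.* Let $H_1$ and $H_0$ be the conditional expectation operators of a hit and of a miss. We first show that their norms on mean-zero functions are at most $\theta=\sqrt{48/s}\le1/4$. Complementing the subset turns a miss into a hit, so we consider only $H_1$.

The number $j\le4$ of distinct sampled elements is independent of the subset $y$, so we may condition on it. The distinct elements then form a uniform $j$-subset of $y$. We bound the norm of the adjoint operator.

Let $\varphi$ be a function on the $j$-subsets of $[s]$ with mean zero and variance one. Let $\bar\varphi(y)$ be its average over the $j$-subsets of $y$. This is the conditional expectation, given $y$, of the average of $\varphi$ over $\lfloor s/2j\rfloor\ge s/4j$ random disjoint $j$-subsets of $y$. Therefore

$$\mathbb E\bar\varphi^2\le\frac{4j}s+\big|\mathbb E[\varphi(U)\varphi(U')\mid U\cap U'=\emptyset]\big|,$$

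where $U,U'$ are independent uniform $j$-subsets of $[s]$. Given either set, the two meet with a fixed probability $\beta\le j^2/s\le1/2$. Since $\mathbb E[\varphi(U)\varphi(U')]=0$, the last term is at most

$$\frac{\mathbb E\big[|\varphi(U)\varphi(U')|\,\mathbf 1[U\cap U'\ne\emptyset]\big]}{1-\beta}\le\frac\beta{1-\beta}\le\frac{2j^2}s.$$

Thus $\mathbb E\bar\varphi^2\le48/s$, as claimed.

The operator $A_k$ of $\sigma_k$ is an average of tensor products of $H_0$ and $H_1$. These preserve the index $I\subseteq[h]$ of the orthogonal decomposition. It is therefore enough to bound norms on a component with $|I|=\ell\ge1$. There, $\|A_1\|\le\theta^\ell\le1/4$.

Each of $A_1-A_0$ and $A_2-A_1$ is an average of tensor products with a factor $H_1-H_0$ at one uniform position. The difference $A_0-2A_1+A_2$ is an average of tensor products with that factor at two distinct uniform positions. Since $H_1-H_0$ annihilates constants, only positions in $I$ contribute. The norms are thus at most

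$$\frac\ell h\cdot2\theta^\ell\le\frac{2\theta}h=\frac{\rho_0}2\qquad\text{and}\qquad\frac{\ell(\ell-1)}{h(h-1)}\cdot4\theta^\ell\le\frac{16\theta^2}{h^2}=\rho_0^2,$$

respectively. For the test in Eq. (6), the first differences are $\kappa(A_1-A_0)$ and the second difference is zero. □

We now choose $s$ and $h$. Let $m_1=1536$. If $m\ge m_1$, let $h=\min(\lfloor2B\rfloor,\lfloor m/768\rfloor)$, and let $s$ be the largest even integer not exceeding $m/h$. Then $h\geq2$, $s\ge768$, $m/2\le sh\le m$ and $h\ge\min(B,m)/m_1$. In particular, $sh^2\ge\gamma^2/(2m_1)$. If $m<m_1$, let $s=768$ and $h=2$. In both cases,

$$h/2\le B\qquad\text{and}\qquad\rho_0\le m_1/\gamma.\tag{7}$$

### 4.2 From tests to observation patterns

We rely on two known results. A *4-to-1 game* is a bipartite multigraph in which each edge $e=(v,v')$ carries an exactly four-to-one map $\pi_e:[4L]\to[L]$. A labeling assigns elements of $[4L]$ to left vertices and elements of $[L]$ to right vertices. It satisfies $e$ if $\pi_e$ maps the label of $v$ to that of $v'$. The value of the game is the largest fraction of edges that a labeling satisfies.

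**Fact 1** [Fei et al., 2026] *For every $\delta>0$ there is an $L$ such that it is NP-hard to distinguish 4-to-1 games of value one from those of value at most $\delta$.*

The low-degree influences of a function $f$ are

$$\operatorname{Inf}_l^{\le D}(f)=\sum_{I\ni l,\ |I|\le D}\|f_I\|_2^2.$$

If $f$ has values in $[0,1]$, each is at most one and their sum is at most $D$.

**Fact 2** (Invariance principle [Mossel et al., 2010, Theorem 3.20]) *For every finite set $\mathcal Z$ and $\eta\in(0,1)$ there are $D_0,\tau_0>0$ such that the following holds for all $L$. Let $f:\mathcal Z^L\to[0,1]$ satisfy $\operatorname{Inf}_l^{\le D_0}(f)\le\tau_0$ for all $l$. Write $\sum_I(1-\eta)^{|I|}f_I$ as a multilinear polynomial in orthonormal bases of the mean-zero functions of each coordinate. Let $F$ be obtained by replacing these basis functions with independent standard Gaussians. Then $F$ is within $\eta$ in $L^2$ of its clipping to $[0,1]$.*

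All distances in $\mathbf R^3$ below are in the maximum norm.

**Lemma 4** *For every $\rho$-smooth test and $\eta\in(0,1)$ there are $D,\tau>0$, independent of $L$, with the following property. Let $f:(\mathcal X^4)^L\to[0,1]$ and $g:\mathcal Y^L\to[0,1]$. If no $l$ has both $\operatorname{Inf}_l^{\le D}(f)>\tau$ and $\operatorname{Inf}_l^{\le D}(g)>\tau$, then the triple $(\mathbb E_{\mu_k^{\otimes L}}[fg])_{k=0,1,2}$ is within $5\eta$ of $\mathcal C_\rho$.*

*Proof.* Take $D_0,\tau_0$ from Fact 2, valid for both spaces. Choose $D\ge D_0$ with $2^{-D}\le\eta$, and let $\tau=(\eta\tau_0/2D)^2$. Since $\|A_k\|\le1/2$,

$$\mathbb E_{\mu_k^{\otimes L}}[fg]=\sum_I\mathbb E_{\mu_k^{\otimes L}}[f_Ig_I],\qquad\big|\mathbb E_{\mu_k^{\otimes L}}[f_Ig_I]\big|\le2^{-|I|}\|f_I\|_2\|g_I\|_2.\tag{8}$$

Let $\Lambda$ be the set of coordinates at which $f$ or $g$ has $\operatorname{Inf}^{\le D}$ above $\tau_0$. Then $|\Lambda|\le2D/\tau_0$. Average both functions over the coordinates in $\Lambda$. This keeps their values in $[0,1]$ and deletes the terms of Eq. (8) with $I\cap\Lambda\ne\emptyset$. The sum changes by at most

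$$2^{-D}+\sum_{l\in\Lambda}\sqrt{\operatorname{Inf}_l^{\le D}(f)\operatorname{Inf}_l^{\le D}(g)}\le2^{-D}+|\Lambda|\sqrt\tau\le2\eta.$$

Fact 2 applies to both averaged functions. Let $F$ and $G$ be the resulting Gaussian polynomials. The factors $(1-\eta)^{|I|}$ change the sum by at most $\max_j2\eta j2^{-j}\le\eta$. Passing to $(I_L\otimes A_k)$-correlated Gaussians does not change it, since the polynomials are multilinear and all second moments agree. Clipping $F$ and $G$ changes it by at most $2\eta$, since their $L^2$ norms are at most one.

The clipped functions do not depend on $k$, and the triple $(I_L\otimes A_k)_k$ is $\rho$-smooth. Lemma 2 completes the proof. □

**Lemma 5** *Fix a $\rho$-smooth test, positive integers $w_0,w_1,w_2$, and $\eta\in(0,1)$. Given disjoint sets $\Omega_0,\Omega_1,\Omega_2\subseteq[n]\times[d]$ with sizes in the ratio $w_0:w_1:w_2$, it is NP-hard to distinguish the following cases.*

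*(Yes) There are maps $x:[n]\to\mathcal X$ and $y:[d]\to\mathcal Y$ such that, for each $k$ and uniform $(u,i)\in\Omega_k$, the pair $(x(u),y(i))$ follows the marginal of $\mu_k$ on $\mathcal X\times\mathcal Y$.*

*(No) For all $f\in[0,1]^n$ and $g\in[0,1]^d$, the triple of averages of $f_ug_i$ over $\Omega_0,\Omega_1,\Omega_2$ is within $7\eta$ of $\mathcal C_\rho$.*

*Proof.* Take $D,\tau$ from Lemma 4, and a game from Fact 1 with $\delta=\eta\tau^2/(16D^2)$. We first build three distributions $\nu_k$ on entries, and then turn them into disjoint sets.

Rows are pairs $(v,\boldsymbol x)$, with $v$ a left vertex and $\boldsymbol x\in\mathcal X^{4L}$. Columns are pairs $(v',\boldsymbol y)$, with $v'$ a right vertex and $\boldsymbol y\in\mathcal Y^L$. To sample from $\nu_k$, pick a uniform edge $e=(v,v')$. Independently for each $l\in[L]$, draw the four symbols of $\boldsymbol x$ indexed by $\pi_e^{-1}(l)$, together with the symbol of $\boldsymbol y$ indexed by $l$, from $\mu_k$.

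If the game has value one, map each row and each column to its symbol at the label of its vertex. This gives the required marginals.

Suppose the value is at most $\delta$. Let $f_v$ and $g_{v'}$ be the restrictions of $f$ and $g$ to the rows of $v$ and the columns of $v'$. For an edge $e$, view $f_v$ as a function of the $L$ blocks $\pi_e^{-1}(l)$. Call $e$ *bad* if this function and $g_{v'}$ violate the assumption of Lemma 4. Define the lists

$$\{a\in[4L]:\operatorname{Inf}_a^{\le4D}(f_v)>\tau/4\}\qquad\text{and}\qquad\{l\in[L]:\operatorname{Inf}_l^{\le D}(g_{v'})>\tau\}.$$

They have sizes at most $16D/\tau$ and $D/\tau$. The influence of block $l$, up to degree $D$, is at most $\sum_{a\in\pi_e^{-1}(l)}\operatorname{Inf}_a^{\le4D}(f_v)$. The two lists of a bad edge therefore contain a satisfying pair of labels. Labels drawn uniformly from the lists satisfy each bad edge with probability at least $\tau^2/(16D^2)$. Hence at most a fraction $\eta$ of the edges are bad. By Lemma 4 and the convexity of $\mathcal C_\rho$, the triple $(\mathbb E_{\nu_k}[fg])_k$ is within $6\eta$ of $\mathcal C_\rho$.

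The three distributions are uniform on multisets of row-column pairs of a common size, which is linear in the number of edges. Repeat the $k$-th multiset $w_k$ times, and let $N_0$ be the total number of pairs. Choose the least prime $p\ge\max(N_0,\eta^{-2})$, and give each pair its own element $c\in\mathbf F_p$. Replace every row and every column by $p^2$ copies indexed by $\mathbf F_p^2$. A pair with element $c$ from the $k$-th multiset contributes to $\Omega_k$ the $p^3$ entries joining its row copy $(a,b)$ and its column copy $(a',b')$ whenever

$$b+b'-aa'=c.$$

Different pairs contribute disjoint sets of entries. The Yes case is preserved by giving all copies the same symbol.

For the No case, observe that each contributed set is a $p$-regular bipartite graph. Two distinct row copies have one common neighbor if their first coordinates differ, and none otherwise. Its adjacency matrix $C$ thus satisfies $CC^{\rm T}\preceq pI+\mathbf 1\mathbf 1^{\rm T}$, so its second singular value is at most $\sqrt p$. The average of $f_ug_i$ over the set is then within $p^{-1/2}\le\eta$ of the product of the means of $f$ and $g$ over the copies. Applying the previous bound to these means gives the claim. □

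### 4.3 From bounded rank-one terms to factorizations

Lemma 5 controls rank-one terms with bounded coefficients. The coefficients of an NMF, however, can range over arbitrarily many scales. The following lemma handles this by sampling the scales.

**Lemma 6** *Let $K\ge1$, $\zeta\in(0,1)$ and $W=64K^2/\zeta$. Consider a No instance of Lemma 5 with $\eta=\zeta/(7W)$. For every $X\in\mathcal N_K$ there is $\boldsymbol z\in\mathbf R_+^3$ such that*

$$z_1^2\,(z_1/W)^{8\rho^2}\le z_0z_2\tag{9}$$

*and, for each $k$ and all $r\in[0,1]$,*

$$\frac1{|\Omega_k|}\sum_{(u,i)\in\Omega_k}|X_{u,i}-r|\ge|z_k-r|-2\zeta.\tag{10}$$

*Proof.* Consider one rank-one term $p_uq_i$ of $X$. For $p_u>0$, let $a_u=\lceil\log_2p_u\rceil$. Form a random set $\Lambda$ by keeping each distinct value of $a_u$ independently with probability $\beta=\zeta/(8K)$. Define

$$f_u=\mathbf 1[a_u\in\Lambda]\,2^{-a_u}p_u,\qquad g_i=\frac18\sum_{a\in\Lambda:\ 2^aq_i\le4}2^aq_i,$$

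with $f_u=0$ if $p_u=0$. Both lie in $[0,1]$, the latter by summing a geometric series. Separating the term $a=a_u$ from the others gives

$$0\le\frac8\beta\,\mathbb E[f_ug_i]-p_uq_i\,\mathbf 1[2^{a_u}q_i\le4]\le8\beta,$$

where the subtracted term is zero if $p_u=0$.

Now choose the rank-one term uniformly among the $K$ terms as well, and let $Y_{u,i}=W\,\mathbb E[f_ug_i]$. Since $W=8K/\beta$, we have $|Y_{u,i}-\tilde X_{u,i}|\le\zeta$. Here $\tilde X_{u,i}$ is $X_{u,i}$ with the terms satisfying $2^{a_u}q_i>4$ removed. A removed term exceeds two. Hence either $\tilde X_{u,i}=X_{u,i}$, or $0\le\tilde X_{u,i}\le X_{u,i}$ and $X_{u,i}>2$. In both cases $|\tilde X_{u,i}-r|\le|X_{u,i}-r|$, and so

$$|Y_{u,i}-r|\le|X_{u,i}-r|+\zeta.$$

By convexity, the triple of averages of $Y/W$ is within $7\eta=\zeta/W$ of some $\boldsymbol e\in\mathcal C_\rho$. The vector $\boldsymbol z=W\boldsymbol e$ satisfies Eq. (9), and Jensen's inequality gives Eq. (10). □

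## 5 Hardness and regret analysis

We now prove the lower bounds. The first one matches Theorem 1(a) in all three parameters.

**Theorem 2** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all fixed $m\ge1$, $B\in[1,\infty]$ and $\epsilon\in(0,\epsilon_0]$. Let $K=\lfloor2^{c\gamma^2/\epsilon^2}\rfloor$. Then $1/K<\epsilon$. Given a partial matrix with entries in $\{0,1\}$, of which a fraction $2/7$ are ones, it is NP-hard to distinguish the following cases.*

*(Yes) Some $X\in\mathcal N_m(B)$ has $\operatorname{err}(X)\le2/7-2\epsilon$.*

*(No) Every $X\in\mathcal N_K$ has $\operatorname{err}(X)\ge2/7-1/K$.*

*Proof.* Choose $s$ and $h$ as in Section 4.1. Let $\omega=1$ if $m\ge m_1$ and $\omega=m_1$ otherwise. Pick a rational $\kappa\in[28\omega\epsilon,29\omega\epsilon]$, which is at most $1/2$ for small $\epsilon_0$. By Lemma 3 and Eq. (7), the test in Eq. (6) is $\rho$-smooth with

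$$\rho=\kappa\rho_0\le C\epsilon/\gamma,\qquad C=29m_1^2.$$

Set $c=1/(64C^2)$ and $\zeta=1/(3K)$. Since $\gamma\ge1$, we have $1/K<\epsilon$ for small $\epsilon_0$. Apply Lemma 5 with weights $(9,4,1)$ and with $\eta$ as in Lemma 6. Give the entries of $\Omega_0,\Omega_1,\Omega_2$ the ratings $0,1,0$, respectively.

In the Yes case with $m\ge m_1$, take $X_{u,i}=\chi(x(u),y(i))$. If $m<m_1$, keep only one of the $m_1$ rank-one terms in Eq. (5). By symmetry, all these terms have the same averages. In both cases $X\in\mathcal N_m(B)$, its observed entries are at most $1/2$, and its average over $\Omega_k$ is $k\kappa/(2\omega)$. Therefore

$$\operatorname{err}(X)=\frac1{14}\Big(4\Big(1-\frac\kappa{2\omega}\Big)+\frac\kappa\omega\Big)=\frac27-\frac\kappa{14\omega}\le\frac27-2\epsilon.$$

In the No case, let $X\in\mathcal N_K$ and take $\boldsymbol z$ from Lemma 6. By Eq. (10),

$$\operatorname{err}(X)\ge\frac27+\frac{9z_0-4z_1+z_2}{14}-2\zeta.$$

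If $z_1<\zeta$, this is at least $2/7-3\zeta=2/7-1/K$. Otherwise $W/z_1\le576K^4$, and for small $\epsilon_0$,

$$8\rho^2\log_2(576K^4)\le80C^2\epsilon^2+32C^2c\le1.$$

Eq. (9) then gives $z_1^2\le2z_0z_2$. Hence $4z_1\le6\sqrt{z_0z_2}\le9z_0+z_2$, and the same bound follows. □

The zero matrix has error $2/7$. In the No case, even exponentially many non-negative components gain almost nothing over it.

The instances of Theorem 2 are noisy. The next theorem shows that the exponential dependence on $\gamma^2$ remains when the data are exactly of low non-negative rank.

**Theorem 3** *There are absolute constants $c',m_0>0$ such that the following holds for all fixed $m\ge m_0$, $B\in[1,\infty]$ and $\epsilon\in(0,1/20]$. Let $K=\lfloor(1/\epsilon)^{c'\gamma^2}\rfloor$. Given a partial matrix with entries in $\{0,\frac12,1\}$, it is NP-hard to distinguish the following cases.*

*(Yes) Some $X\in\mathcal N_m(B)$ has $\operatorname{err}(X)=0$.*

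*(No) Every $X\in\mathcal N_K$ has $\operatorname{err}(X)>\epsilon$.*

*Proof.* Let $m_0=1000m_1^2$, $c'=1/(500m_1^2)$ and $\zeta=\epsilon/6$. We use the test $(\sigma_0,\sigma_1,\sigma_2)$, which is $\rho$-smooth with $\rho=\rho_0\le m_1/\gamma$. Apply Lemma 5 with equal weights and with $\eta$ as in Lemma 6. Give the entries of $\Omega_k$ the rating $k/2$. In the Yes case, $X_{u,i}=\chi(x(u),y(i))$ belongs to $\mathcal N_m(B)$ and fits every observed entry.

In the No case, suppose that $X\in\mathcal N_K$ has error at most $\epsilon$. Take $\boldsymbol z$ from Lemma 6 and let $b=|z_1-1/2|$. By Eq. (10),

$$z_0+b+|z_2-1|\le3(\epsilon+2\zeta)=4\epsilon.$$

In particular, $z_0\le1$ and $z_1\ge1/4$. Since $16\epsilon\le1$,

$$z_0z_2\le z_0+|z_2-1|\le4\epsilon-b\le16\epsilon\,(\tfrac14-b)\le16\epsilon z_1^2.$$

Eq. (9) now gives $(4W)^{8\rho^2}\ge1/(16\epsilon)\ge(1/\epsilon)^{1/14}$, where the last step uses $\epsilon\le1/20$. We also have $4W=1536K^2/\epsilon\le K^2\epsilon^{-4}$. It follows that

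$$K^2\ge(1/\epsilon)^{\gamma^2/(112m_1^2)-4}.$$

Since $\gamma^2\ge m_0$, the exponent is larger than $2c'\gamma^2$. This contradicts the definition of $K$. □

As a consequence of Theorem 2, the one-factor regret bound of NN-PA has no efficient counterpart for both factors, unless $\mathrm{NP}=\mathrm{RP}$.

**Corollary 1** *Let $m,B,\epsilon,K$ be as in Theorem 2, and assume $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time algorithm with non-negative factors of inner dimension at most $K$ guarantees either of the following:*

*(a) expected error at most $\inf_{X\in\mathcal N_m(B)}\operatorname{err}(X)+\epsilon$;*

*(b) expected regret at most $\epsilon T$ against $\mathcal N_m(B)$, for a horizon $T$ polynomial in $n+d$.*

*Proof.* On a Yes instance, an algorithm satisfying (a) has expected error at most $2/7-\epsilon$. By Markov's inequality, its output has error below $2/7-1/K$ with probability bounded below by a positive constant. This event can be checked, and it never occurs on a No instance. Repeating the algorithm thus shows that $\mathrm{NP}=\mathrm{RP}$.

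Given an algorithm satisfying (b), feed it independent uniform entries of $\Omega$. Its factors on round $t$ are independent of the $t$-th entry, so its expected loss on that round is $\mathbb E\operatorname{err}(P_tQ_t)$. The factors of a uniformly chosen round therefore satisfy (a). □

In particular, take any fixed inner dimension and any $\alpha>0$, and let $\epsilon$ be small enough. Under the same assumption, no polynomial-time non-negative learner has regret $\operatorname{poly}(n+d)\,T^{1-\alpha}$, even against $\mathcal N_1(1)$.

Fact 1 is recent, and only the exact fit in Theorem 3 depends on it. Section 4 applies with two left symbols in place of four, with the same bounds. One can then start from the 2-to-1 theorem [Dinur et al., 2018, Khot et al., 2023], in which Yes instances have value at least $1-\delta$. This adds at most $h\delta$ to the error in the Yes cases, where $\delta$ is arbitrarily small. Corollary 1 is unaffected.

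## 6 Related work

### 6.1 Hardness of factorization and completion

Exact NMF of a fully observed matrix is NP-hard [Vavasis, 2009], but it is solvable in polynomial time for fixed inner dimension [Arora et al., 2012]. Least-squares NMF is NP-hard already in rank two [Vandaele, 2026]. With missing entries, Gillis and Glineur [2011] proved that rank-one approximation to high accuracy is NP-hard, including under non-negativity constraints.

The closest results that allow extra rank are those of Hardt et al. [2014] and Chawin and Haviv [2025]. They concern positive semidefinite or bounded completions that approximate *every* observed entry. For large $m$, Chawin and Haviv prove NP-hardness of rank $m$ versus rank of order $m/(\epsilon^2\log(1/\epsilon))$ at error $\epsilon$. They obtain $m$ versus $2^{(1-o(1))m/2}$ at exponentially small error. Hardt et al. obtain arbitrary constant gaps under conjectures on graph coloring.

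These results apply to signed factors. By Theorem 1(b), signed factors admit no exponential gap of the kind studied here, where the error is a constant on average. Our lower bounds isolate the effect of non-negativity. To our knowledge, they are the first to determine the inner dimension needed for efficient non-negative completion.

### 6.2 Online learning and rounding

Hazan et al. [2012] gave efficient algorithms with near-optimal regret for matrices of bounded max norm. Their predictions need not have small non-negative factorizations. Theorem 1 combines their algorithm with Lemma 1 and with standard tools, namely random projection and hyperplane codes [Goemans and Williamson, 1995, Charikar, 2002]. Rounding through an exponential number of classes also appears in Raghavendra and Steurer [2009].

### 6.3 Communication complexity and the invariance principle

Lemma 2 is closely related to the correlation inequality that Chakrabarti and Regev [2012] proved for the Gap-Hamming problem. They compare independent Gaussians with correlations $\pm\eta$, where $\eta$ is at most of the order of the inverse square root of the dimension. Sherstov [2012] gave a proof for Gap-Hamming based on Talagrand's concentration inequality. Hadar et al. [2019] proved dimension-free information bounds for estimating correlations. Our reduction requires a multiplicative inequality in arbitrary dimension, for matrix correlations and a correlated middle distribution, which Lemma 2 provides.

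Our tests are inspired by the hard distributions for set disjointness [Razborov, 1992]. The link between approximate non-negative rank and rectangle bounds was studied by Kol et al. [2014]. Canonne et al. [2015] combined the invariance principle with a communication lower bound to obtain an exponential gap in another model.

Section 4.2 follows the dictatorship-test method [Khot et al., 2007, Raghavendra, 2008]. Its adaptation to many-to-one games and to common influences follows Dinur et al. [2009] and Mossel [2010]. A version of Fact 1 for 2-to-1 games is given in OpenAI [2026].

## 7 Conclusion

We showed that, for small $\epsilon$ and unless $\mathrm{NP}=\mathrm{RP}$, efficient non-negative completion with excess error $\epsilon$ requires inner dimension $2^{\Theta(\gamma^2/\epsilon^2)}$, both online and in batch. A single negative offset reduces this to $O(\gamma^2/\epsilon^2)$. Our constants are far from optimized, and the lower bounds concern worst-case observation patterns. They imply that a guarantee for both factors of NN-PA must rest on assumptions about the data. Future work includes identifying such assumptions and finding the exact dependence on $\epsilon$ when a perfect fit exists, which lies between the bounds of Theorems 1 and 3.

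## References

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

M. Blondel, Y. Kubo, and N. Ueda. Online passive-aggressive algorithms for non-negative matrix factorization and completion. In *AISTATS*, 2014.

C. Canonne, V. Guruswami, R. Meka, and M. Sudan. Communication with imperfectly shared randomness. In *ITCS*, 2015.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.

I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 2009.

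Y. Fei, D. Minzer, and S. Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378, 2026.

N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 2011.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

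S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 2023.

G. Kol, S. Moran, A. Shpilka, and A. Yehudayoff. Approximate nonnegative rank is equivalent to the smooth rectangle bound. In *ICALP*, 2014.

D. D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 1999.

T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. In *CCC*, 2008.

E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 2010.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.

OpenAI. Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math, 2026.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

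P. Raghavendra and D. Steurer. How to round any CSP. In *FOCS*, 2009.

A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 1992.

A. Sherstov. The communication complexity of Gap Hamming Distance. *Theory of Computing*, 2012.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

A. Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 2009.
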